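# General Patterns Are Unpredictable under Product Distributions if One-way Functions Exist in NC¹

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper we show that, if one-way functions computable in NC¹ exist, then pattern languages with an unbounded number of variables cannot be learned in polynomial time by any efficiently evaluable hypotheses, even when the variables are substituted independently. A *pattern* is a word over constants and variables, such as $x_1 0 x_2 1 x_1$. Its language consists of the words obtained by replacing each variable consistently by a string [1]. The assumption holds, for example, if polynomial-size circuits cannot factor products of two random primes.

Kearns and Pitt [15] learned patterns with a constant number $k$ of variables, when positive examples come from a product distribution on substitutions and negative examples from an arbitrary distribution. They asked what can be done for general patterns. Schapire [20] answered this for *arbitrary* positive distributions: unless NP has polynomial-size circuits, some pattern languages have no small accurate hypothesis. His argument encodes instances of an NP-complete problem, and needs the substitutions to be correlated. Under restricted distributions there are positive results, either with cost exponential in $k$ [19] or for a subclass of the patterns without repeated variables [6]. To our knowledge, the question for general patterns in the model of Kearns and Pitt has remained open.

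Under our assumption, we construct binary patterns and product distributions for which no polynomial-size circuit has a constant advantage over guessing. Either of two restrictions can be imposed.

- **Every variable occurs at most twice.** This is optimal for a statement of this kind, since membership is decidable in polynomial time when no variable is repeated.
- **Every variable is drawn from one of two fixed distributions** on strings of constant length.

The assumption is also necessary, provided the substitutions can be sampled by circuits of logarithmic depth. For such product distributions, hard families of patterns exist *if and only if* one-way functions exist in NC¹.

The proof has a consequence outside learning theory. Fix polynomially many lists of integers, each of polynomial length. Choose a uniformly random member of each list, and publish the sum. We show that some such *multiple-choice knapsack* is one-way if and only if one-way functions exist in NC¹. In particular, some choice of lists gives a one-way knapsack if factoring is hard. Knapsacks are usually studied with random weights, under assumptions about subset sum or lattices [13]; our lists are specially constructed. The known combinatorial complete one-way functions [16, 17] simulate a machine by tiling or rewriting, and capture all one-way functions. Ours captures those in NC¹, but consists of a single sum. A different characterization of the same class, by Kolmogorov complexity, appears in [18].

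The difficulty throughout is that independent variables cannot agree on a secret, and concatenation seems to compute nothing. Section 3 shows how to hide a substitution among decoys, and proves the result for two fixed distributions. Two further steps are needed for twice-occurring variables and for knapsacks. Section 4 replaces each frequently read secret bit by a majority vote among rarely read bits. Section 5 replaces all local computation by the addition of polynomially bounded integers.

Several ingredients are borrowed. We use garbled tables [22, 14] and a local encoding of linear maps in the manner of [3]. The vote adapts Crépeau's idea [8] of dividing shares so that only one of two secrets can be recovered. Additive encodings were introduced in [11], and their existence with statistical privacy is due to Bitansky, Erabelli, Garg and Ishai [5]. We need them with logarithmically many random bits, and obtain this by a combiner in the style of [12].

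## 2 Definitions and Notation

The alphabet of constants is $\{0,1\}$. For a pattern $p$ and a tuple $u$ of strings, $p[u]$ is the result of the substitution, and $L(p)$ is the set of all $p[u]$. Empty substitutions are allowed. The hard distributions we construct use only nonempty strings, so the hardness results also hold when empty substitutions are forbidden.

All objects are indexed by a parameter $n$, and "polynomial" means polynomial in $n$. Circuits are nonuniform, and one-wayness is against polynomial-size circuits for all large $n$. NC¹ denotes circuits of bounded fan-in, polynomial size and depth $O(\log n)$. *Distance* means total variation distance.

A *pattern family* consists of patterns $p_n$ of polynomial length, with product distributions on substitutions of polynomial length. Let $D^+$ be the induced distribution on $L(p_n)$. The family is *shallow* if its substitutions are sampled in NC¹ from uniform bits.

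**Definition 1** *A pattern family is* $\epsilon$-hard *if there are distributions $D^-$ on strings of polynomial length outside $L(p_n)$ such that every polynomial-size circuit family $h$ satisfies, for all large $n$,*
$$\Pr_{D^+}[h=0]+\Pr_{D^-}[h=1]\ \ge\ \epsilon(n).$$

A *knapsack* consists of polynomially many lists of nonnegative integers with polynomially many digits. Each list has polynomial length, equal to a power of two, and may contain repetitions. As a function, the knapsack maps one uniformly random index per list to the sum of the selected integers.

We use three published results.

**Fact A** [10, 2]. *If one-way functions exist in* NC¹, *there is a pseudorandom generator $f:\{0,1\}^a\to\{0,1\}^m$, with $a,m$ polynomial and $m\ge a+n$, each of whose output bits depends on four input bits.*

The additive stretch $n$ is obtained by taking independent copies. From now on $f$ denotes such a generator, and $g_j$ is the function of four bits that gives its $j$th output.

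**Fact B** [21]. *Suppose that, for some $c$, every polynomial-size circuit family fails to invert an efficiently computable function with probability at least $n^{-c}$, for all large $n$. Then the direct product of polynomially many copies of the function is one-way.*

**Fact C** [7, 9]. *Let $K$ be the field with 256 elements. For an infinite sequence of lengths $\nu$ with bounded consecutive ratios, there is a linear code $C\subseteq K^{\{0,\dots,\nu\}}$ with the following properties.*

1. *In a random codeword, coordinate $0$ and any $\lfloor\nu/10\rfloor$ other coordinates are independent and uniform.*
2. *In the span $C^2$ of the coordinatewise products of pairs of codewords, coordinate $0$ is determined by any $\lceil 9\nu/10\rceil$ of the others.*

One takes the evaluation code of a divisor of degree $2g+\lfloor \nu/10\rfloor$ on a curve of genus $g\le \nu/10$.

All our reductions have the following form. Each function comes with a distribution on its domain and a specified codomain. A pattern family is regarded as the function $u\mapsto p[u]$ on *all* tuples of strings, so its range is $L(p)$.

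**Definition 2** *A function $G$* represents *a function $F$ with error $\eta$ if there is a randomized polynomial-size circuit* Sim *such that:*

*(R1) for random inputs $\omega$ and $\xi$, the distance between $G(\omega)$ and $\mathrm{Sim}(F(\xi))$ is at most $\eta$;*

*(R2) for every $y$ in the codomain of $F$ but outside its range, $\mathrm{Sim}(y)$ lies in the range of $G$ with probability at most $\eta$.*

Representations compose, and their errors add. Below, $\eta$ always denotes an arbitrary inverse polynomial.

**Lemma 1** *Let $G$ represent $f$ with error $1/(4n)$. If $G$ is a pattern family, it is $(1-1/n)$-hard. If $G$ is efficiently computable, every polynomial-size circuit family inverts it with probability at most $1/n$ for large $n$.*

**Proof:** Let $U$ be uniform on $\{0,1\}^m$. By (R2), $\mathrm{Sim}(U)$ lies in the range of $G$ with probability at most $1/(4n)+2^{-n}$. Let $D^-$ be $\mathrm{Sim}(U)$ conditioned on lying outside that range. By (R1) and the pseudorandomness of $f$, a polynomial-size circuit distinguishes $G(\omega)$ from $D^-$ with advantage at most $1/(2n)$ plus a negligible term. This proves the first claim. For the second, apply the same bound to the circuit that runs the inverter and checks its answer. That circuit never accepts a string drawn from $D^-$. □

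Finally we recall garbled tables. Given $g:\{0,1\}^d\to\{0,1\}^{d'}$, choose uniformly a string $\tau\in\{0,1\}^d$ and keys $\kappa^b_{i,e}\in\{0,1\}^{d'}$, for $b\in\{0,1\}$, $1\le i\le d$ and $e\in\{0,1\}^d$. The *table* is
$$T(e)=g(e\oplus\tau)\oplus\bigoplus_{i=1}^d\kappa^{\,e_i\oplus\tau_i}_{i,e}.$$
The *label* of value $b$ in position $i$ consists of the bit $b\oplus\tau_i$ and the keys $\kappa^b_{i,e}$ for all $e$.

**Lemma 2** *Fix $\xi\in\{0,1\}^d$ and put $e^*=\xi\oplus\tau$. The table and the labels of $\xi_1,\dots,\xi_d$ are uniformly distributed subject to*
$$T(e^*)\oplus\bigoplus_i\kappa^{\xi_i}_{i,e^*}=g(\xi).$$
*Hence they determine $g(\xi)$, and can be sampled from $g(\xi)$ alone.*

**Proof:** The labels are uniform, and contain $e^*$ and the keys in the equation. Each row $e\neq e^*$ involves some key $\kappa^{1-\xi_i}_{i,e}$, which occurs in no other row and in none of these labels. □

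## 3 Things Seen and Things Hidden

A word placed at an uncertain position in a long random list is nearly invisible, provided the list could have contained it anyway. The same principle underlies privacy by shuffling [4].

**Lemma 3** *Let $\mu$ be a distribution with $\mu(v)\ge1/M$. Let $t,t'$ be independent positive integer random variables, each with point probabilities at most $\theta\le 1$ and variance at most $\theta^{-2}$. Form a list of $t$ independent samples from $\mu$, then $v$, then $t'$ more samples. Replacing $v$ by a fresh sample changes the distribution of the list by at most $2\sqrt M\,\theta^{1/3}$.*

**Proof:** Condition on $S=t+t'$, and let $w_i=\Pr[t=i\mid S]$. The likelihood ratio of the first list to the second is
$$\sum_i w_i\,\frac{\mathbf 1[\text{member } i+1\text{ equals }v]}{\mu(v)}.$$
Under the second distribution it has mean 1 and variance at most $M\sum_i w_i^2$. By Cauchy–Schwarz, the distance is at most $\frac12\left(M\,\mathbf E\sum_i w_i^2\right)^{1/2}$.

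Since $\Pr[t=i,\ S=s]\le\theta^2$, each value $s$ contributes at most $\theta^2$ to $\mathbf E\sum_i w_i^2$. At most $3\theta^{-4/3}$ values lie within $\theta^{-4/3}$ of the mean of $S$. The others have total probability at most $2\theta^{2/3}$, by Chebyshev's inequality. Thus $\mathbf E\sum_i w_i^2\le5\theta^{2/3}$. □

A word that the list could *not* have contained is visible. We use this to reveal the outputs of $f$.

An *entry of value $v$* is the word $10^v1$. A *random entry* has value uniform in $A=\{1,\dots,65\}\setminus\{32\}$. Let $\mathcal B$ be uniform on $\{0,00\}$. Let $\mathcal E$ be the concatenation of one or two independent random entries, the two cases being equally likely. Both distributions are supported on strings of length at most 134.

**Lemma 4** *The generator $f$ is represented with error $\eta$ by a pattern family in which every variable has distribution $\mathcal B$ or $\mathcal E$.*

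**Proof:** Input bit $\xi_i$ corresponds to a variable $x_i$ with distribution $\mathcal B$, through $\xi_i=|x_i|-1$. Suppose output $j$ reads the inputs $i_0,\dots,i_3$. Regard $g_j$ as a function of the number $e_j(\xi)=\sum_l2^l\xi_{i_l}$. For $0\le e\le15$ define the *items*
$$I_{j,e}=1\,0^{17-e}\,x_{i_0}\,x_{i_1}^2\,x_{i_2}^4\,x_{i_3}^8\,1,\qquad J_i=1\,0^{32}\,x_i^{16}\,1 .$$
After substitution, $I_{j,e}$ is the entry of value $32+e_j(\xi)-e$, and $J_i$ has value 48 or 64.

Let $R$ be a large polynomial, and let $E^{(r)}$ stand for $r$ fresh variables with distribution $\mathcal E$. The *section* with items $I_1,\dots,I_q$ is
$$E^{(R^3)}\;E^{(R)}\,I_1\,E^{(R)}\,I_2\cdots I_q\,E^{(R)}\;E^{(R^3)}.$$
Make one section for each $J_i$. For each output $j$ and bit $b$, make a section $(j,b)$ from the items $I_{j,e}$ with $g_j(e)=b$, if there are any. The pattern begins with $x_1\cdots x_a$ and $R$ further variables of distribution $\mathcal B$. The sections follow, each preceded by the separator $10^{66}1$.

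On input $y$, the simulator samples the initial run of zeros and all the $\mathcal E$-variables afresh. It replaces the first item of each section $(j,y_j)$ by the entry of value 32. It replaces every other item by a random entry.

For (R1), fix $\xi$ and let $y=f(\xi)$. Exactly one item of each section $(j,y_j)$ has value 32, and all other items have values in $A$. Replace the latter by random entries, one at a time. Each replacement costs $O(R^{-1/6})$, by Lemma 3 applied to the two adjacent blocks with $\theta=R^{-1/2}$.

Shifting a $\mathrm{Bin}(r,\frac12)$ variable by one changes its distribution by at most $r^{-1/2}$. The numbers of entries before and after a 32 are the numbers in the two outer blocks, plus shifts of size $O(R)$ that are independent of those blocks. So the distribution of the section depends only by $O(R^{-1/2})$ on which item produced the 32. Likewise, resampling $x_1,\dots,x_a$ in the initial run costs at most $a/\sqrt R$. A large enough $R$ makes the total at most $\eta$.

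For (R2), suppose $\mathrm{Sim}(y)=p[u]$ for some arbitrary tuple $u$. The factor $10^{66}1$ occurs in $\mathrm{Sim}(y)$ only at its separators, so these must be the images of the separators of $p$. The initial run forces every $x_i$ into $0^*$. The section of $J_i$ forces $32+16|x_i|\in A$, so $|x_i|\in\{1,2\}$. This defines an input $\xi$. If $g_j(e_j(\xi))=b\ne y_j$, then section $(j,b)$ contains the entry of value 32, which the simulator never puts there. Hence $f(\xi)=y$. □

## 4 The Voting Network

A *network* is a function of independent uniform bits, described by polynomially many *vertices*. Each vertex reads a bounded number of bits and outputs a bounded number of bits. Each input bit is read by at most two vertices.

An input of $f$ may affect many outputs. Ordinary randomized encodings cannot remove this feature in general [3]. Definition 2 gives us more freedom, because the input of $f$ may be sampled as a function of many bits.

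**Lemma 5** *The generator $f$ is represented with error $\eta$ by a network.*

**Proof:** All arithmetic on bits is modulo 2. Choose polynomials $r\ge16m$ and $N=2q+1$, to be fixed below. There is a *gate* vertex for each output $j$. It outputs a garbled table for $g_j$, whose randomness will be specified shortly. For each input $i$ of $f$ we build a separate copy of the following structure.

*Sites.* The sites are $N$ *voter* vertices, a grid of $(q+r)\times N$ *cell* vertices, and the gates whose functions depend on input $i$. Order them arbitrarily. Each site has a bit $\pi$, read by that site and by the next one. Each site after the first outputs the sum of its own bit and the preceding one. Define $\xi_i$ to be the majority of the voters' bits. A gate uses its bit $\pi$ as the component of $\tau$ for input $i$.

*Streams.* For each $b\in\{0,1\}$ there is a collection of bits called *stream $b$*. It consists of

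- shares $u^b_1,\dots,u^b_N$;
- keys $\kappa^b_1,\dots,\kappa^b_r$;
- bits $w^b_{l,t}$, for $1\le l\le q+r$ and $1\le t\le N$;
- bits $\mu^b_{l,t}$, for $1\le l\le q+r$ and $1\le t<N$.

Put $w^b_{0,t}=u^b_t$ and $\mu^b_{l,N}=0$. Put $\mu^b_{l,0}=0$ for $l\le q$, and $\mu^b_{l,0}=\kappa^b_{l-q}$ for $l>q$. Each gate among the sites is assigned 16 key indices of its own. The keys of stream $b$ with these indices are its garbling keys for value $b$ of input $i$.

*Outputs.* Voter $t$, with site bit $\pi$, outputs $u_t^\pi$. Cell $(l,t)$ has a further bit $V_{l,t}$ of its own. For both values of $b$ it computes
$$O^b_{l,t}=\left(w^b_{l-1,t}+w^b_{l,t},\ \ \mu^b_{l,t-1}+\mu^b_{l,t}+V_{l,t}\,w^b_{l,t}\right).$$
With its site bit $\pi$, it outputs $V_{l,t}$, $O^\pi_{l,t}$ and $O^{1-\pi}_{l,t}$, in that order. Every bit is read by at most two vertices, so this is a network.

Let $Y^b=Vu^b+(0^q,\kappa^b)$, a vector of $q+r$ bits.

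**Claim 1.** Given $V$, the array $O^b$ determines $Y^b$. Its distribution given $V,u^b,\kappa^b$ depends only on $V$ and $Y^b$, and can be sampled efficiently from them.

Write $O^b_{l,t}=(\delta_{l,t},\sigma_{l,t})$. The $\delta_{l,t}$ are independent and uniform, and $w^b_{l,t}=u^b_t+\sum_{l'\le l}\delta_{l',t}$. Given these, the bits $\mu^b_{l,t}$ make the rows of $\sigma$ independent and uniform subject to
$$\sum_t\sigma_{l,t}=Y^b_l+\sum_tV_{l,t}\sum_{l'\le l}\delta_{l',t}.$$
This proves the claim.

Call stream $\xi_i$ the *winning* stream and the other the *losing* stream. Replace each site bit by $\pi'=\pi+\xi_i$. The output determines all the bits $\pi'$, since it gives their differences and most voters have $\pi'=0$. The outputs of the voters and cells, and the differences of site bits, are functions of $\pi'$, $V$ and the winning and losing streams. The bit $\xi_i$ is uniform and independent of these data.

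Say that the copy is *good* if

1. the first $q$ rows of $V$ have full column rank on the columns of the minority voters, and
2. $V$ has full row rank on the columns of the majority voters.

Goodness depends only on $\pi'$ and $V$. The minority has more than $q-2r$ members with probability at most $4r/\sqrt N$. Otherwise the two conditions fail with probabilities at most $2^{-2r}$ and $2^{-r}$. Choose $r$ and then $N$ so that all copies are good with probability at least $1-\eta$.

**Claim 2.** In a good copy, the output determines the winning keys. The losing keys are uniform and independent of $\xi$, $\pi'$, $V$, the winning stream, and the outputs of the voters and cells.

The majority voters publish their winning shares. By condition 1, the first $q$ coordinates of the winning vector $Y$ determine the remaining winning shares. Its last $r$ coordinates then give the winning keys. The losing shares of the majority voters are not published. By condition 2 they make the losing vector $Y$ uniform, whatever the losing keys and the published shares may be. Claim 1 now gives the independence.

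On input $y$, the simulator samples $\pi'$, $V$, the winning stream and the published losing shares of each copy with their true distributions. It takes the losing vector $Y$ to be uniform, and samples the losing array by Claim 1. At gate $j$, the bits $\pi'$ and the winning keys play the part of the labels in Lemma 2. The simulator samples the table uniformly, subject to its decoding to $y_j$ under these labels.

By Claim 2 and Lemma 2, the simulation from $y=f(\xi)$ is exact whenever all copies are good. This gives (R1). For (R2), suppose a simulated output in which all copies are good has a preimage, with majority bits $\xi$. That preimage has the same $\pi'$ and $V$ as the simulator. The decoding in Claim 2 shows that it has the same winning keys. Its tables therefore decode both to $f(\xi)$ and to $y$, so $y=f(\xi)$. □

## 5 The Additive Network

An *additive network* is a graph of polynomial size. Each edge has an independent uniform seed of $O(\log n)$ bits. The seed determines two polynomially bounded positive integers, one at each end of the edge. Each vertex outputs the sum of the integers at the edge ends that meet it. The codomain consists of vectors of nonnegative integers below a polynomial bound.

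To convert a network to this form, we first consider two parties.

**Definition 3** *An* additive encoding *of $g:X\times Y\to Z$ with error $\delta$ consists of nonnegative integers $A_x$ and $B_y$, computed from independent strings of uniform bits, and a decoder. Applied to $A_x+B_y$, the decoder always returns $g(x,y)$ or $\bot$, and it returns $\bot$ with probability at most $\delta$. Whenever $g(x,y)=g(x',y')$, the sums $A_x+B_y$ and $A_{x'}+B_{y'}$ have distance at most $\delta$.*

Several sums can be packed into one, by giving them disjoint ranges of digits wide enough to prevent carries.

The next lemma is a form of the theorem of [5]. We include a direct proof, since we need a decoder that never returns a wrong value.

**Lemma 6** *Let $X$ be finite, and let $Y,Z$ be nonzero finite vector spaces over $\mathbb F_2$. Every $g:X\times Y\to Z$ has an additive encoding with any given error $\delta>0$.*

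**Proof:** We first work in the group $Y\times Z\times\mathbb F_2^2$, and call the last component the *layer*. Let $\theta$ be a small power of $\frac12$. Each party independently sends one of three kinds of message.

| Kind | Probability | First party | Second party |
|---|---|---|---|
| real | $\theta^2$ | $(y',\,g(x,y'),\,00)$ | $(y,\,0,\,00)$ |
| decoy | $\theta$ | $(y'',\,z,\,11)$ | $(0,\,0,\,11)$ |
| noise | $1-\theta-\theta^2$ | uniform in layer $10$ | uniform in layer $01$ |

Here $y'$ and $z$ are uniform. The vector $y''$ is chosen uniformly, except that $0$ is replaced by a fixed nonzero vector.

A sum of the form $(0,z,00)$ arises only from two real messages with $y'=y$. It has probability $\theta^4/|Y|$, and then $z=g(x,y)$.

Let $P$ and $P'$ be the distributions of the sum for two input pairs with the same value of $g$. They agree at the points $(0,z,00)$. They also agree on layers $01$ and $10$, because every sum in these layers involves noise. Two regions remain. Constants below depend only on $|Y|$ and $|Z|$.

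- At a point of layer $11$, the probabilities differ by $O(\theta^3)$, from one real message and one decoy. Both are $\Omega(1)$, from two noise messages.
- At any other point of layer $00$, they differ by $O(\theta^4)$, from two real messages. Both are $\Omega(\theta^2)$, from two decoys.

Thus $\sum(P-P')^2/P'=O(\theta^6)$, and this also bounds the relative entropy.

Run $\theta^{-5}$ independent trials. By Pinsker's inequality, the resulting distributions have distance $O(\sqrt\theta)$. The decoder returns $z$ if some trial has sum $(0,z,00)$, and returns $\bot$ otherwise. The latter has probability at most $e^{-1/(\theta|Y|)}$.

It remains to pass to integers. Each party now holds a string of $L$ bits. The first party adds $2t$ to each of its bits, with $t$ independent and uniform in $\{0,\dots,R-1\}$, where $R$ is a power of two. Both parties read their results as digits in base $2R+1$. No carries occur in the sum, and the parities of its digits give the sum over $\mathbb F_2$. Moreover, its distribution is within $L/R$ of one that depends only on that binary sum. Take $\theta$ small and then $R$ large. □

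Using Lemma 6 with inverse polynomial error would produce seeds of polynomial length and exponentially large integers. We therefore use it with constant error, and amplify.

**Lemma 7** *The selection function $((\ell^0,\ell^1),b)\mapsto\ell^b$ on bits has an additive encoding with error $\epsilon\le\frac12$ whose seeds and integers have $O(\log(1/\epsilon))$ bits.*

**Proof:** Take a code from Fact C with $\log_2(1/\epsilon)\le\nu=O(\log(1/\epsilon))$. The first party chooses uniformly $u\in C$ with $u_0=\ell^0+\ell^1$, and $r\in C^2$ with $r_0=\ell^0$. The second party chooses uniformly $v\in C$ with $v_0=b$. Put $o_t=u_tv_t+r_t$. The word $o$ is uniform among the words of $C^2$ with $o_0=\ell^b$, and is independent of $(u,v)$.

For $t=1,\dots,\nu$, the parties independently use the encoding of Lemma 6 for the function $((u_t,r_t),v_t)\mapsto o_t$, with a small constant error $\delta$. They pack the $\nu$ sums into one.

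If at most $\nu/10$ copies decode to $\bot$, the decoder recovers $o_0$ by Fact C. Otherwise it returns $\bot$. This happens with probability at most $2^\nu\delta^{\nu/10}$.

For each value of $o_t$, there are $|K|^2$ inputs producing it, and their sums are pairwise within distance $\delta$. These distributions therefore have a common part of mass $1-\gamma$, where $\gamma=|K|^2\delta$. We may thus generate the sums as follows. Declare each copy *leaky* with probability $\gamma$, independently of everything else. The sum in a nonleaky copy is drawn from a distribution depending only on $o_t$. The sum in a leaky copy is drawn from one depending on $o_t,u_t,v_t$, which together determine $r_t$.

If at most $\nu/10$ copies are leaky, their pairs $(u_t,v_t)$ are independent and uniform, by Fact C. The joint distribution of the sums then depends only on $\ell^b$. More copies are leaky with probability at most $2^\nu\gamma^{\nu/10}$. Choosing $\delta$ so that $\gamma\le2^{-20}$ makes both errors at most $2^{-\nu}\le\epsilon$. □

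**Lemma 8** *Every network is represented with error $\eta$ by an additive network.*

**Proof:** Keep the vertices. Each input bit becomes an edge joining the vertices that read it, and the bit is part of that edge's seed. Each vertex also receives a new *garbling edge*, whose seed contains the randomness of a garbled table for the function of that vertex. Unused edge ends go to dummy vertices and carry a constant.

The sum at a vertex is packed from a bounded number of blocks. In one block, the garbling edge writes its table. For each bit $b$ read by the vertex, and each coordinate of the corresponding label, there is a block holding the encoding of Lemma 7. In that block the garbling edge supplies the two possible label bits $\ell^0,\ell^1$, and the edge of $b$ supplies $b$. Finally, add 1 at every edge end to make the integers positive. This shifts each sum by a known amount.

Let $\epsilon$ be $\eta$ divided by the total number of blocks. Each edge takes part in a bounded number of blocks. Hence its seed has $O(\log n)$ bits, and its two integers are polynomially bounded.

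Given a purported output $y$ of the network, the simulator samples a table and labels for each vertex by Lemma 2. It encodes each label bit $\ell$ using the inputs $((\ell,\ell),0)$. Lemmas 2 and 7 give (R1).

With probability at least $1-\eta$, no simulated block decodes to $\bot$. Since the decoder never errs, any preimage of the simulated output then has the simulator's tables and selected labels. By Lemma 2, the original network maps the input bits of that preimage to $y$. This gives (R2). □

## 6 Putting the Pieces Together

An additive network can be written as a pattern. One occurrence of each edge variable supplies its two integers. The other occurrence, hidden in a list, certifies that they form a legal pair.

**Lemma 9** *Every additive network is represented with error $\eta$ by a shallow pattern family in which each variable occurs at most twice.*

**Proof:** We may assume that no vertex is isolated. Let $M$ be a polynomial bound on the number of seeds of an edge, on the integers at its ends, and on the coordinates of the codomain. Let $R$ be a polynomially bounded power of two, chosen below. For each edge $e$ introduce five independent variables:

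- $x_e$ is $0^\alpha10^\beta$, where $(\alpha,\beta)$ is the random pair of integers of $e$;
- the *masks* $w_e$ and $w'_e$, one for each end of $e$, are uniform on $\{0^t:1\le t\le R\}$;
- the *fillers* $z_e$ and $z'_e$ each consist of $t$ independent samples from the distribution of $x_e$, separated by $11$, with $t$ uniform in $\{1,\dots,R\}$.

These distributions can be sampled in NC¹, by table lookup and concatenation. Each edge contributes the two sections
$$z_e\,11\,x_e\,11\,z'_e\qquad\text{and}\qquad w_e\,x_e\,w'_e .$$
Each vertex contributes one section, the concatenation of the masks of the ends that meet it. The pattern $p$ joins all the sections with the separator $111$. Fillers occur once, and all other variables occur twice.

The simulator receives a vector $(y_v)$ of vertex sums. It samples the first section of each edge afresh. For the second section it writes $0^c10^{c'}$, where $c$ and $c'$ are independent and uniform in $\{1,\dots,R\}$, one for each end. Let $c_v$ be the sum of these numbers over the ends at $v$. For vertex $v$, the simulator writes a run of $\max(1,c_v-y_v)$ zeros.

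For (R1), fix all the pairs $(\alpha,\beta)$, and let $y$ be the resulting vector of sums. By Lemma 3, each list section is within $2\sqrt M\,R^{-1/3}$ of a fresh one. Each number $\alpha+|w_e|$ or $\beta+|w_e'|$ is within $M/R$ of uniform on $\{1,\dots,R\}$. These objects are independent. The vertex sections are obtained from them and from $y$ by the simulator's rule. So (R1) holds for large $R$.

For (R2), the probability that $c_v\le y_v$ is at most $M/R$ for each $v$. For large $R$, with probability at least $1-\eta$ this happens at no vertex. Assume so, and suppose the simulated word equals $p[u]$ for some arbitrary tuple $u$.

Every simulated section begins and ends with $0$, and contains no $111$. The separators of $p$ must therefore map to those of the word. The vertex sections force all masks into $0^*$. The second section of $e$ then forces $x_e=0^\alpha10^\beta$, with $\alpha=c-|w_e|$ and $\beta=c'-|w'_e|$.

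The first section of $e$ contains $11\,x_e\,11$ but not $111$. Hence $x_e$ is one of the members of that list, and $(\alpha,\beta)$ is produced by some seed of $e$. With these seeds, the sum at vertex $v$ is $c_v-(c_v-y_v)=y_v$. Thus $y$ is in the range of the additive network. □

**Theorem 10** *The following statements are equivalent.*

1. *There is a one-way function in* NC¹.
2. *For some constant $c$, some shallow pattern family is $n^{-c}$-hard.*
3. *Some shallow pattern family in which every variable occurs at most twice is $(1-1/n)$-hard.*
4. *Some pattern family in which every variable has distribution $\mathcal B$ or $\mathcal E$ is $(1-1/n)$-hard.*
5. *Some knapsack, in the multiple-choice sense of Section 2, is a one-way function.*

**Proof:** Assume (1), and let $f$ be the generator of Fact A. Lemmas 4 and 1 give (4). Composing Lemmas 5, 8 and 9, each with error $1/(12n)$, and applying Lemma 1 gives (3).

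By Lemmas 5, 8 and 1, there is also an additive network that polynomial-size circuits invert with probability at most $1/n$. By Fact B, a disjoint union of polynomially many copies of it is one-way. Number the vertices of this union, and let $Q$ exceed every possible vertex sum. For an edge joining vertices $v$ and $v'$, list the integers
$$\alpha Q^v+\beta Q^{v'},$$
one for each seed. The sum of one member from each list has the vertex outputs as its digits in base $Q$. This proves (5).

Conversely, (5) implies (1), because table lookup and iterated addition are in NC¹. Each of (3) and (4) implies (2).

Assume (2). Let $\Phi$ map the random bits of the substitution samplers to the positive example, suitably padded. The position of each substituted string is a sum of lengths, so $\Phi$ is in NC¹. Given a polynomial-size inverter $I$, let $h$ accept $w$ exactly when $\Phi(I(w))=w$. This circuit accepts no negative example. By hardness, it must reject a positive example with probability at least $n^{-c}$ for large $n$. So $I$ fails with at least this probability. Fact B now gives a one-way function, which is again in NC¹. □

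**Corollary 11** *Suppose one-way functions exist in* NC¹, *and fix $\epsilon<\frac12$ and $\delta<1$. No polynomial-time algorithm PAC-learns general binary patterns with parameters $\epsilon,\delta$, under positive product distributions and arbitrary negative distributions, using hypotheses that can be evaluated in polynomial time. This remains true under either of the restrictions (3) and (4), and even if the algorithm may ask arbitrary queries.*

**Proof:** A successful run on $p_n$ would output a hypothesis of polynomial length whose two errors are each at most $\epsilon$. It can be converted to a polynomial-size circuit. Since $2\epsilon<1-1/n$ for large $n$, this contradicts Theorem 10. □

## 7 Conclusions and Future Research

If one-way functions exist in NC¹, independence of the substitutions does not make general patterns learnable by efficiently evaluable hypotheses. For shallow distributions, this assumption is exactly what is needed to rule out small hypotheses.

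The theorem concerns the existence of such hypotheses. Its converse direction supplies no algorithm for finding them. It also does not address hypothesis spaces whose own membership problem is intractable, such as unions of general patterns.

Patterns without repeated variables do have small hypotheses, and it would be interesting to know whether they can be learned under all product distributions. We also do not know whether hardness persists when all variables have the same uniform distribution on short strings. Finally, our knapsack lists have polynomial length. Reducing that length to two would show that ordinary subset sum, with suitable weights and a uniformly random subset, is one-way whenever any function in NC¹ is.
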